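# On the Inconsistency of Pseudolikelihood Gibbs Sampling for Spatial and Temporal Graph Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the spatial and temporal similarity of a collection of graphs can be learnt by a Gibbs sampler that replaces the likelihood of a Markov random field (MRF) prior with its pseudolikelihood. We study the prior of Lin, Wang, Yang and Zhao (2015), which has sparsity parameter $\eta_1<0$ and similarity parameters $\eta_s,\eta_t$, when each edge indicator is observed through independent noise. For many spatial loci and weak evidence in each group, we find a sharp boundary. The true parameter attracts the sampler if $\eta_s<\eta_t+|\eta_1|$, and it is a saddle point if the inequality is reversed. In the second case the stationary distribution gives a whole interval around the true $\eta_s$ a probability that is exponentially small in the number of node pairs. This happens although the model is correctly specified and the exact posterior is consistent. Composite likelihoods with blocks of any bounded size fail at the same boundary. Finally, we show that the normalizing constant of this prior can be computed in polynomial time, so the approximation can be dropped.

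*Keywords:* Hidden Markov Random Field; Pseudolikelihood; Composite Likelihood; Incompatible Gibbs Sampler; Spatial and Temporal Data.

## 1 Introduction

Gene networks differ between brain regions and change during development, and each region and period contributes only a few samples. Joint estimation of the graphs is therefore attractive (Guo et al., 2011; Danaher et al., 2014; Peterson et al., 2015). Lin et al. (2015) linked the indicators of each possible edge through an MRF on regions and periods, with a spatial and a temporal parameter to be learnt from the data. Inside their Gibbs sampler, these two parameters are updated by pseudolikelihood. Their supplement reports that performance is sensitive to the sparsity parameter, and names this approximation as a possible cause.

Our question is whether such a sampler learns the two parameters at all. The setting looks favorable. Each node pair carries its own copy of a fixed finite field, so a large network supplies many replicates. The truth is also a fixed point of the large-sample iteration. However, the two updates need not be the conditionals of any joint distribution, and nothing guarantees that this fixed point attracts.

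Besag (1975) introduced the pseudolikelihood, and Geman and Graffigne (1986) proved its consistency for observed fields. For hidden fields, Comets and Gidas (1992) proved the consistency of maximum likelihood. Besag (1986), Chalmond (1989) and Qian and Titterington (1991) alternated restoration of the hidden field with pseudolikelihood estimation; see also Younes (2024, Section 18.3.3). Heikkinen and Högmander (1994) and Rydén and Titterington (1998) made the same substitution within Gibbs samplers. Numerical studies have found the resulting estimates unreliable, as reviewed by Stoehr (2017), and MacKay (2001) gave examples in which a related local learning rule misses the maximum likelihood estimate. Proposed remedies include larger conditional blocks (Friel, 2012), rescaling the pseudo-posterior of an observed field (Arena and Marsman, 2026) and auxiliary-variable samplers (Everitt, 2012). We know of no earlier proof that the substitution can destroy consistency in a correctly specified, identifiable hidden MRF.

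In this paper, we prove that it can, and we locate the boundary at which the truth becomes unstable. Beyond the boundary the sampler concentrates in the wrong place, so correcting its spread cannot repair it. Bounded blocks do not move the boundary. The failure comes from estimating the two similarities together: if either one is known, the true value of the other is attracting.

Section 2 describes the model, the sampler and an exact replacement. Section 3 states the main results, Section 4 gives two examples and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Statistical Model and Methods

### 2.1 The hidden Markov random field

Consider $B\ge2$ spatial loci and $T\ge3$ time periods. A *site* is an element of $V=\{1,\dots,B\}\times\{1,\dots,T\}$, and we identify a period with its $B$ sites. Two sites are spatial neighbors if they lie in the same period. They are temporal neighbors if they share a locus and lie in adjacent periods.

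For one node pair, let $x\subseteq V$ be the set of sites at which the edge is present. Let $D_s(x)$ and $D_t(x)$ count the pairs of spatial and of temporal neighbors with exactly one member in $x$. Write $a=-\eta_1>0$ and $\theta=(s,t)=(\eta_s,\eta_t)$. The prior of Lin et al. (2015) is
$$P_\theta(x)=\frac{w_\theta(x)}{Z(\theta)},\qquad w_\theta(x)=\exp\{-a|x|-sD_s(x)-tD_t(x)\}.\tag{1}$$
As in their paper, $a$ is fixed and $\theta$ has the uniform prior on $\Omega=[0,2]^2$.

Given $x$, the observations $y=(y_v)_{v\in V}$ are independent, with positive density $f_1$ if $v\in x$ and $f_0$ otherwise. We observe independent copies $y^1,\dots,y^M$, one for each node pair, generated from this model at an interior point $\theta^*=(s^*,t^*)$ of $\Omega$.

This model arises from spike-and-slab neighborhood selection in two ways. Given the regression coefficients, the indicators follow it with $y_v$ equal to the coefficient and $f_\gamma=\mathcal N(0,\tau_\gamma^2)$. For an orthogonal design with $n$ samples and known noise variance $\sigma^2$, integrating out the coefficients gives it with $f_\gamma=\mathcal N(0,\tau_\gamma^2+\sigma^2/n)$. We do not treat the dependence between node pairs that a general design creates.

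### 2.2 The sampling procedure

For a family of blocks $F\subseteq V$ covering $V$, define
$$\ell_\theta(x)=\sum_F\log P_\theta(x\cap F\mid x\setminus F).$$
Single-site blocks give the log pseudolikelihood. The sampler alternates two steps.

1. Given $\theta$, draw $x^m\sim P_\theta(\cdot\mid y^m)$ independently for $m=1,\dots,M$.
2. Draw a new $\theta\in\Omega$ from the density proportional to $\exp\{\sum_m\ell_\theta(x^m)\}$.

For fixed $M$ the transition density of $\theta$ is bounded below. The chain therefore converges to a unique stationary distribution, which we denote by $\pi_M$.

As $M\to\infty$, one iteration approaches the map
$$\Psi(\theta)=\arg\max_{\theta'\in\Omega}\sum_x\nu_\theta(x)\ell_{\theta'}(x),\qquad \nu_\theta(x)=E_{\theta^*}\{P_\theta(x\mid y)\}.\tag{2}$$
This is also the population version of the pseudolikelihood EM algorithm. The objective is strictly concave, because adding one site to $\emptyset$ can change $(D_s,D_t)$ by either $(B-1,1)$ or $(B-1,2)$. Hence $\Psi$ is continuous. Since $\nu_{\theta^*}=P_{\theta^*}$, we have $\Psi(\theta^*)=\theta^*$.

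### 2.3 An exact update

The loci are exchangeable under (1), so the usual forward recursion (Reeves and Pettitt, 2004) needs only the number $i_k$ of occupied sites in period $k$. Put
$$\Lambda(i,i')=\sum_l\binom il\binom{B-i}{i'-l}e^{-t(i+i'-2l)}.$$
This sums the temporal factor over all sets of $i'$ loci, according to their overlap $l$ with a given set of $i$ loci. Therefore
$$Z(\theta)=\sum_{i_1,\dots,i_T}\binom B{i_1}\prod_{k=1}^Te^{-ai_k-si_k(B-i_k)}\prod_{k=1}^{T-1}\Lambda(i_k,i_{k+1}).\tag{3}$$
Matrix-vector products evaluate (3) in $O(B^3+TB^2)$ arithmetic operations. Step 2 can thus use $\log P_\theta$ in place of $\ell_\theta$, and the sampler then targets the exact posterior.

## 3 Theoretical Properties

Let $S=\nabla\log P_\theta(x)$ and $U=\nabla\ell_\theta(x)$, both evaluated at $\theta^*$. With expectations under $\theta^*$, define
$$H=E(US^\top),\qquad K=E\{E(U\mid y)E(S\mid y)^\top\}.$$

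**Proposition 1.** *The matrix $H$ is positive definite and*
$$D\Psi(\theta^*)=I-H^{-1}K.\tag{4}$$
*If $\det K<0$, then $D\Psi(\theta^*)$ has a real eigenvalue greater than one. So does the linearized large-sample recursion when Step 1 is replaced by one step of any irreducible kernel that is smooth in $\theta$ and preserves $P_\theta(\cdot\mid y)$, such as a sweep of single-site updates.*

Formula (4) is the analog for estimating equations of the EM rate matrix (Dempster et al., 1977; see also Elashoff and Ryan, 2004). When $U=S$, the matrix $K$ is a Fisher information and its determinant cannot be negative. Otherwise $K$ is only a cross-covariance.

Let $L=f_1/f_0$ and $\chi=\int(L-1)^2f_0$. The main results use three conditions.

- **(A)** $T$, $a$, $\theta^*$, $f_0$ and $f_1$ do not depend on $B$.
- **(B)** $0<\chi<e^a-1$ and $\int L^3f_0<\infty$.
- **(C)** For a constant $\kappa$, each block has at most $\kappa$ sites and each site lies in at most $\kappa$ blocks.

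Below, "almost surely" refers to the data.

**Theorem 1.** *Under (A)–(C), the following hold for all sufficiently large $B$.*

*(i) If $s^*<a+t^*$, then $\theta^*$ is an attracting fixed point of $\Psi$, and it has a neighborhood with the following property. For each $\varepsilon>0$ there are $i_0$ and $c>0$ such that, almost surely for all large $M$, a chain started in that neighborhood stays within $\varepsilon$ of $\theta^*$ from iteration $i_0$ to iteration $e^{cM}$, with probability at least $1-e^{-cM}$.*

*(ii) If $s^*>a+t^*$, then $\det K<0$ and $\theta^*$ is a saddle point. As $B\to\infty$, the larger eigenvalue of $D\Psi(\theta^*)$ is*
$$1+\{1+o(1)\}\chi Be^{-B(a+t^*)}.$$

*(iii) In both cases, if one coordinate is held at its true value and only the other is updated, the true value of the other is attracting.*

A saddle point could still carry stationary mass if the chain kept returning to it. The next theorem excludes this, on a region that does not shrink with $B$.

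**Theorem 2.** *Assume (A)–(C) and $s^*>a+t^*$. Take any $\varepsilon>0$ small enough that*
$$\mathcal A=[a+t^*+\varepsilon,\ 2-\varepsilon]\times[0,2]$$
*contains $\theta^*$. The following hold for all sufficiently large $B$.*

*(i) For Lebesgue-almost every $\theta\in\mathcal A$, the iterates $\Psi^i(\theta)$ eventually remain in one of the sets*
$$\{|s-a-t^*|\le\varepsilon,\ t\ge2-\varepsilon\},\qquad\{s\ge2-\varepsilon\}.$$

*(ii) There is $c>0$ such that, almost surely, $\pi_M(\mathcal A)\le e^{-cM}$ for all large $M$.*

The data themselves are sufficient to learn $\theta^*$.

**Proposition 2.** *Let $B\ge2$, $T\ge3$ and $f_0\ne f_1$. Almost surely, the exact posterior probability of every neighborhood of $\theta^*$ tends to one as $M\to\infty$.*

The mechanism behind the theorems is as follows. An edge present at a single site has weight $u_1=e^{-a-(B-1)s-t}$ in the first or last period, and $u_2=u_1e^{-t}$ in any other period. Step 2 compares only configurations that differ at a few sites, so it estimates $t$ essentially by $\log(u_1/u_2)$. An edge present throughout an end period has weight $\rho=e^{-B(a+t)}$, which dominates $u_1$ when $s>a+t$.

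Suppose that the current $t$ is too large. Then $\rho$ is too small, and the end periods show more evidence of edges than the current prior expects. Step 1 imputes some of this excess as single-site edges. Step 2 sees a larger ratio $u_1/u_2$ and raises $t$ further.

## 4 Examples

### 4.1 Normal spike and slab

Let $f_0$ and $f_1$ be centered normal densities with variance ratio $\delta^2<1$. The third moment in (B) is finite exactly when $\delta^2>2/3$. In that case
$$1+\chi=\frac{\delta^2}{\sqrt{2\delta^2-1}}<\frac2{\sqrt3}<e^{1/2}.$$
At the value $a=1/2$ used by Lin et al. (2015), condition (B) therefore reads $2/3<\delta^2<1$. With their scales $\tau_1=0.1$ and $\tau_0=0.01$ for unit-variance data, it holds for $f_\gamma=\mathcal N(0,\tau_\gamma^2+1/n)$ whenever $n\le50$. It does not hold for exactly observed coefficients at these scales.

For instance, take $\theta^*=(1.5,0.3)$ and $B$ large. The exact posterior of $\eta_s$ concentrates at $1.5$. The pseudolikelihood sampler gives the interval $[0.81,1.99]$ exponentially small probability.

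### 4.2 Dense graphs

Under (A), edges become rare as $B$ grows. The instability also occurs when about half of all edges are present.

**Proposition 3.** *Let $T=3$, use single-site blocks, and take normal densities as in Section 4.1. Fix $J_s>1$, let $\mu>0$ solve $\mu=\tanh(J_s\mu)$, and fix $J_t$ with*
$$\tanh(J_t\mu^2)>(\sqrt3-1)/2.$$
*Let $\alpha>0$ be sufficiently small, let $\varepsilon>0$, and set $a=2\alpha/B$. For all large $B$ there is a $\theta^*$ with $|B\theta^*/2-(J_s,J_t)|<\varepsilon$ at which $\det K<0$ for all $\delta<1$ close enough to one. At this $\theta^*$ every edge probability is $1/2+O(\alpha)+o(1)$ as $B\to\infty$.*

## 5 Conclusion

In this paper, we showed that exact imputation and pseudolikelihood estimation, each valid separately, can combine into an inconsistent sampler. For the spatial and temporal prior (1), stability is lost across the line $\eta_s=\eta_t+|\eta_1|$, for every bounded block size. Formula (3) removes the problem, and for 16 brain regions it involves only $17\times17$ matrices.

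The theorems fix a large $B$ and then let $M\to\infty$, and we give no numerical threshold for either. They therefore say nothing about the particular seven-gene analysis of Lin et al. (2015). Theorem 1(i) is local. Theorem 2 assumes exact draws in both steps, and for single-site imputation we have proved linear instability only. The boundary for signals stronger than (B) allows remains open.

## Supplementary Materials: Proofs

The positive constants $c$ and $C$ may change from line to line. Interiors are taken relative to $\Omega$. A *trap* is a compact set $\mathcal T\subseteq\Omega$ with $\Psi(\mathcal T)\subseteq\operatorname{int}\mathcal T$.

### S.1 From the chain to the map

Here $B$ is fixed, and $Q_M$ denotes the transition kernel of $\theta$. Part (ii) of the first lemma adapts a standard argument for small random perturbations of a map (Kifer, 1988).

**Lemma 1.** *(i) For each $\varepsilon>0$ there is $c>0$ such that, almost surely for all large $M$,*
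$$\sup_\theta Q_M(\theta,\{\theta':|\theta'-\Psi(\theta)|>\varepsilon\})\le e^{-cM}.$$
*(ii) Let $\mathcal A$ be compact and disjoint from a trap $\mathcal T$. Suppose that every point of $\Psi(\mathcal A)$ is a limit of points whose orbits enter $\mathcal T$. Then for some $c>0$, almost surely, $\pi_M(\mathcal A)\le e^{-cM}$ for all large $M$.*

*Proof of Lemma 1.* The functions $P_\theta(x\mid y)$ are bounded and Lipschitz in $\theta$, uniformly in $y$. Hence $M^{-1}\sum_mP_\theta(\cdot\mid y^m)\to\nu_\theta$ uniformly in $\theta$, almost surely. By Hoeffding's inequality, the empirical distribution $\hat\nu$ of the draws in Step 1 is then within any fixed distance of $\nu_\theta$, except with exponentially small probability.

Put $\Gamma(\theta',\nu)=\sum_x\nu(x)\ell_{\theta'}(x)$, which is Lipschitz in both arguments. Step 2 has density proportional to $e^{M\Gamma(\cdot,\hat\nu)}$. By compactness, there is $b>0$, independent of $\theta$, such that $\Gamma(\cdot,\nu_\theta)$ is at least $b$ below its maximum outside the $\varepsilon$-ball around $\Psi(\theta)$. It is within $b/4$ of its maximum on a ball of fixed radius. Comparing the integrals over these two sets, with $\hat\nu$ close to $\nu_\theta$, proves (i).

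For (ii), part (i) gives $c_0>0$ such that a step from $\mathcal T$ leaves $\mathcal T$ with probability at most $e^{-c_0M}$. Fix $\theta^\circ\in\mathcal A$. By hypothesis and continuity, there are a small ball $O$ near $\Psi(\theta^\circ)$ and an integer $i$ such that $\Psi^i(\overline O)\subseteq\operatorname{int}\mathcal T$, and $\Gamma(\cdot,\nu_{\theta^\circ})$ is within $c_0/4$ of its maximum on $O$.

It follows that $Q_M(\theta,O)\ge e^{-c_0M/2}$ for large $M$ and all $\theta$ in a neighborhood $\mathcal N$ of $\theta^\circ$ disjoint from $\mathcal T$. By (i), a chain started in $O$ is in $\mathcal T$ after $i$ steps with probability at least $1/2$. In stationarity, moving from $\mathcal T^c$ to $\mathcal T$ over $i+1$ steps is exactly as likely as the reverse. Thus
$$\tfrac12e^{-c_0M/2}\pi_M(\mathcal N)\le(i+1)e^{-c_0M}.$$
Finitely many such neighborhoods cover $\mathcal A$. ∎

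### S.2 Expansion of the map

In S.2 and S.3 we assume (A)–(C). All estimates are for $B\to\infty$, uniformly over $\theta\in[s_0,2]\times[0,2]$, where $s_0=\min(a,s^*)/2$. A star denotes evaluation at $\theta^*$. For $j=1,2$, let $V_j$ be the set of sites with $j$ temporal neighbors, and put
$$\varphi_j=-a-(B-1)s-jt,\qquad u_j=e^{\varphi_j},\qquad\rho_j=e^{-B(a+jt)}.$$
Thus $u_j$ is the weight of a single site in $V_j$, and $\rho_j$ is the weight of a whole period in $V_j$. We use $\varphi=(\varphi_1,\varphi_2)$ as affine coordinates, so that $t=\varphi_1-\varphi_2$.

Write $u=|u_1|$, $\rho=\rho_1$, $d=\rho-\rho^*$ and
$$\lambda=u+u^*+|d|,\qquad h_j=u_j+\rho_j-u_j^*-\rho_j^*.$$
Then $\lambda\le e^{-cB}$ and $|h_j|\le C\lambda$, and
$$h_1=u_1-u_1^*+d,\qquad h_2=u_2-u_2^*+d\,(e^{-Bt}+e^{-Bt^*}).\tag{5}$$

The function $\log w_\theta(x)$ is affine in $\varphi$. Its gradient $g(x)$ changes by at most $C$ when one site is changed, so $|g(x)|\le CB$.

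To control derivatives we allow complex parameters. Call $(\varphi,\xi)\in\mathbb C^2\times\mathbb C^2$ *admissible* if $|\varphi-\varphi^\circ|+|\xi|\le c_1/B$, where $\varphi^\circ$ corresponds to a point of $[s_0,2]\times[0,2]$. We choose $c_1$ so small that every weight at $\varphi$ or $\varphi+\xi$ is within 10% of its positive value at $\varphi^\circ$. The same then holds for every nonnegative combination of weights.

Let $\psi=1+\chi$ and $q=(e^{-a}\psi^{1/2})^B$. By (B), $q\psi^{B/2}\le e^{-cB}$. Let $\mathcal R$ consist of the nonempty sets that are neither singletons nor unions of periods. With $w=w_\theta$, define
$$N=\sum_{x\ne\emptyset}|w(x)|\psi^{|x|/2},\qquad R=\sum_{x\in\mathcal R}|w(x)|\psi^{|x|/2},\qquad N_\Delta=\sum_x|w^*(x)-w(x)|\psi^{|x|/2}.$$

**Lemma 2.** *For admissible parameters,*
$$N\le CB(u+q),\qquad R\le CB^2u(u+q),\qquad N_\Delta\le e^{-cB},\qquad(u+q)N_\Delta\le e^{-cB}\lambda.$$

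*Proof of Lemma 2.* For the first two bounds it suffices to take $\theta$ real. Given $x$, let $z$ be the union of the periods in which $x$ occupies more than half the sites. Let $i_k\le B/2$ be the number of sites of period $k$ at which $x$ and $z$ differ. Changing one site changes $|x|$ by one and $D_t$ by at most two, so
$$w(x)\psi^{|x|/2}\le w(z)\psi^{|z|/2}\prod_kC^{i_k}e^{-si_k(B-i_k)}.$$
There are at most $B^i$ ways to choose $i$ sites in a period. The resulting factor for $i=1$ is at most $CBu$. For $2\le i\le B/2$ we have
$$i(B-i)\ge2(B-2)+(i-2)(B/2-2),$$
so a geometric series bounds the sum of the factors for $i\ge2$ by $CB^2u^2$.

The sum of $w(z)\psi^{|z|/2}$ over nonempty unions $z$ is at most $Cq$. A member of $\mathcal R$ has either $z=\emptyset$ and $\sum i_k\ge2$, or $z\ne\emptyset$ and $\sum i_k\ge1$. This bounds $R$. Adding the singletons and the unions bounds $N$.

A union $z$ of $l\ge1$ periods has weight $e^{-Bla}(e^{-Bt})^\omega$ for an integer $0\le\omega<T$. Since $|e^{-Bt}|\le C$,
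$$|w^*(z)-w(z)|\le Ce^{-B(l-1)a}|d|.\tag{6}$$
Therefore $N_\Delta\le CB(u+u^*)+C\psi^{B/2}|d|$. The last two bounds follow from $\psi^{B/2}|d|\le Cq$ and $q\psi^{B/2}\le e^{-cB}$. ∎

Put $L_x=\prod_{v\in x}L(y_v)$ and $W=\sum_xw(x)L_x$. Let $E_x$ denote expectation over $y$ given $x$, and define
$$r(x)=E_x(W^*/W).$$
By Bayes' formula, $\nu_\theta(x)=w(x)r(x)/Z(\theta^*)$. In the coordinates $\varphi$, the step taken by $\Psi$ therefore maximizes
$$G(\xi,\varphi)=\sum_xw(x)r(x)\ell_{\varphi+\xi}(x)$$
over the $\xi$ for which $\varphi+\xi$ corresponds to a point of $\Omega$. Let $n_j$ be the number of pairs $(F,v)$ with $F$ a block and $v\in F\cap V_j$. By (C), $cB\le n_j\le CB$.

**Lemma 3.** *For admissible $(\varphi,\xi)$,*
$$\frac1{n_ju_j}\frac{\partial G}{\partial\xi_j}=-\chi h_j-\xi_j+\mathcal E_j(\xi,\varphi),\qquad|\mathcal E_j|\le e^{-cB}(\lambda+|\xi|)+C|\xi|^2,\tag{7}$$
*and $\mathcal E_j$ is holomorphic.*

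*Proof of Lemma 3.* Since $w(\emptyset)=1$, we have $|W|\ge0.9$. Thus $r(x)$ is holomorphic by dominated convergence. Put $\Delta=W^*-W$. We have $E_\emptyset L_x^2=\psi^{|x|}$, so the Cauchy–Schwarz and Minkowski inequalities give
$$|r(x)-1|\le CE_\emptyset(L_x|\Delta|)\le C\psi^{|x|/2}N_\Delta.\tag{8}$$

If $|x|\le1$, the third moment in (B) gives $E_xL_{x'}^2\le C\psi^{|x'|}$ for all $x'$. Writing $\Delta/W=\Delta-\Delta(W-1)/W$, we obtain
$$r(x)=1+E_x\Delta+O(NN_\Delta).$$
Moreover, $E_{\{v\}}L_{x'}-E_\emptyset L_{x'}=\chi\,1\{v\in x'\}$. For $v\in V_j$, it follows that
$$r(\{v\})-r(\emptyset)=\chi\sum_{x\ni v}\{w^*(x)-w(x)\}+O(NN_\Delta)=-\chi h_j+O(e^{-cB}\lambda).\tag{9}$$
In the last step, the singleton $\{v\}$ and the period of $v$ contribute $-h_j$ to the sum. Larger unions are bounded by (6), and the remaining terms by Lemma 2.

Now let $\tilde w$ denote the weights at $\varphi+\xi$. For a block $F$, let $\tilde w_F(x)$ be the total $\tilde w$-weight of the sets that agree with $x$ outside $F$. Differentiating and collecting terms in pairs gives
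$$\nabla_\xi G=\sum_F\sum_{\{x,x'\}}\{g(x')-g(x)\}\,\frac{w(x')\tilde w(x)}{\tilde w_F(x)}\,\Big[r(x')-e^{\{g(x')-g(x)\}\cdot\xi}\,r(x)\Big].\tag{10}$$
The inner sum is over unordered pairs that agree outside $F$, and the summand does not depend on their order. The first factor is bounded, by (C). The fraction has modulus at most $C\min\{|w(x)|,|w(x')|\}$.

Consider a pair $x=\emptyset$, $x'=\{v\}$ with $v\in V_j$. The first factor is the $j$th unit vector, and the fraction is $u_j\{1+O(N)\}$. By (8) and (9), the bracket equals
$$-\chi h_j-\xi_j+O(e^{-cB}\lambda+|\xi|N_\Delta+|\xi|^2).$$
These pairs give the main term of (7), with an error of the stated size.

When $B>\kappa+1$, every other pair either consists of two singletons or contains a member of $\mathcal R$. There are $O(B)$ terms of the first kind, each with a fraction of size $O(u^2)$. Each member of $\mathcal R$ occurs in $O(B)$ terms. By (8), all these terms sum to $O\{B(u^2+R)(N_\Delta+|\xi|)\}$. After division by $n_ju_j$, Lemma 2 bounds this by $e^{-cB}(\lambda+|\xi|)$. ∎

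For real $\theta$, a prime now denotes evaluation at $\theta'=\Psi(\theta)$. Put
$$\dot s=(B-1)(s'-s),\qquad\dot t=t'-t,\qquad\xi_j=\varphi_j'-\varphi_j=-\dot s-j\dot t.$$
The weights $p_j=n_ju_j/(n_1u_1+n_2u_2)$ are bounded away from zero.

**Lemma 4.** *We have $|\xi|\le C\lambda$. The following relations hold up to additive errors $o(\lambda)$.*

- *(a) If $s'<2$ and $0<t'<2$, then $\xi_j=-\chi h_j$, $\ \dot s=\chi(2h_1-h_2)$ and $\dot t=\chi(h_2-h_1)$.*
- *(b) If $s'<2$ and $t'=2$, then $\dot s\le\chi\sum_jp_jh_j$ and $\xi_1\le-\chi h_1$.*
- *(c) If $s'<2$ and $t'=0$, then $\dot s\ge\chi\sum_jp_jh_j$.*
- *(d) If $s'=2$ and $0<t'<2$, then $\dot t\sum_jj^2p_j\le\chi\sum_jjp_jh_j$.*

*In case (a), the Jacobian in the coordinates $\varphi$ is*
$$D\Psi=I-\chi\begin{pmatrix}u_1-B\rho_1&B\rho_1\\-2B\rho_2&u_2+2B\rho_2\end{pmatrix}+\Xi,\tag{11}$$
*where $\|\Xi\|\le e^{-cB}(\lambda+\rho)$ and $|\Xi(1,1)^\top|\le e^{-cB}\lambda$.*

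*Proof of Lemma 4.* By (7), $\xi\cdot\nabla_\xi G<0$ on the real circle $|\xi|=C\lambda$ if $C$ is large. The concave function $G$ is nondecreasing along the segment from $0$ to its constrained maximizer. Hence the maximizer lies inside this circle. In particular, $s'>0$.

Put $e_j=\chi h_j-\dot s-j\dot t-\mathcal E_j$, where now $\mathcal E_j=o(\lambda)$. By (7), $\partial G/\partial s'$ and $\partial G/\partial t'$ are positive multiples of $\sum p_je_j$ and $\sum jp_je_j$. In case (a) both vanish, so $e_1=e_2=0$. In case (b), $\dot t\ge0$, the first sum vanishes and the second is nonnegative, which forces $e_1\le0$. In case (c), $\dot t\le0$ and the first sum vanishes. In case (d), $\dot s\ge0$ and the second sum vanishes. These facts give (a)–(d).

In case (a), $\xi$ solves $\xi=-\chi h(\varphi)+\mathcal E(\xi,\varphi)$. Cauchy's estimate on discs of radius $\lambda$ gives $\|\partial_\xi\mathcal E\|\le e^{-cB}$. On discs of radius $c/B$ in $\varphi$ we have $|\mathcal E|\le e^{-cB}(\lambda+\rho)$, with $\lambda$ and $\rho$ evaluated at the center. Hence $\|\partial_\varphi\mathcal E\|\le e^{-cB}(\lambda+\rho)$, with a smaller $c$.

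In the direction $(1,1)$, both $t$ and $d$ are constant, so the last bound improves to $e^{-cB}\lambda$. The matrix displayed in (11) is $Dh$, and it maps $(1,1)^\top$ to $(u_1,u_2)^\top$. Implicit differentiation now gives (11). ∎

### S.3 Proofs of the theorems

*Proof of Theorem 1.* At $\theta^*$ we are in case (a), with $\lambda=2u^*$. We omit the stars.

If $s<a+t$, then $B\rho=o(u)$, and (11) gives
$$D\Psi=I-\chi\operatorname{diag}(u_1,u_2)+o(u).$$
So $\Psi$ is a contraction on a small ball around $\theta^*$, in the coordinates $\varphi$. Fix $B$. A sequence that starts in this ball and follows $\Psi$ up to a sufficiently small error at each step enters the $\varepsilon$-ball within a bounded time and stays there. Lemma 1(i) and a union bound over $e^{cM}$ steps prove (i).

If $s>a+t$, then $u=o(\rho)$ and $B\rho_2=o(\rho)$. By (11), the matrix $I-D\Psi$ maps
$$(1,1)\mapsto\chi(u_1,u_2)+o(u),\qquad(0,1)\mapsto\chi(B\rho,0)+o(\rho).$$
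Its determinant is $-\{1+o(1)\}\chi^2B\rho u_2$ and its trace is $-\{1+o(1)\}\chi B\rho$. Its eigenvalues are therefore asymptotic to $-\chi B\rho$ and $\chi u_2$. Together with (4), this proves (ii).

For (iii), only one first-order condition is imposed: $\sum p_je_j=0$ when $s$ is updated, and $\sum jp_je_j=0$ when $t$ is updated. Differentiate it at $\theta^*$, using the bounds on the derivatives of $\mathcal E$ from the proof of Lemma 4. The slopes of the two one-dimensional maps are
$$1-\{1+o(1)\}\chi\sum_jp_ju_j\qquad\text{and}\qquad1-\{1+o(1)\}\chi\frac{\sum_jj^2p_j(u_j+B\rho_j)}{\sum_jj^2p_j}.$$
Both lie in $(0,1)$. ∎

*Proof of Theorem 2.* Put $s_1=a+t^*+\varepsilon/3$ and $s_2=2-\varepsilon/3$, and define
$$\mathcal T_+=\{s\le s_1,\ t\ge2-\varepsilon,\ u\le1.1\rho^*\},\qquad\mathcal T_-=\{s\ge s_2,\ d\ge u^*\}.$$
We show that both sets are traps, and that almost every orbit starting near $\mathcal A$ enters one of them. The labels (a)–(d) refer to Lemma 4. By that lemma, all steps are exponentially small in $B$.

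For $s\ge s_1-\varepsilon/6$ we have $u+u^*=o(\rho^*)$. For such $s$, formula (5) determines the motion along the top and bottom edges of $\Omega$. In case (b), $h_1\sim-\lambda\sim-\rho^*$ and $h_2=o(\lambda)$. In case (c), $h_1\sim\lambda$ and $h_2\ge-o(\lambda)$. Hence
$$\dot s\le-c\rho^*\ \text{ in case (b)},\qquad\dot s\ge c\lambda\ \text{ in case (c)}.\tag{12}$$

**The upper trap.** On $\mathcal T_+$, the bound on $u$ gives $s\ge a+t^*-O(1/B)$, so Lemma 4 applies. We are in case (a) or (b). Here $\lambda$ has the order of $\rho^*$, and
$$h_1=u-\rho^*+o(\rho^*),\qquad h_2=e^{-t}u+o(\rho^*).$$
In case (a),
$$\dot t\ge\chi\rho^*\{1-1.1(1-e^{-2})-o(1)\}>0.$$
So $t'>2-\varepsilon$ in both cases.

If $u\ge1.05\rho^*$, then $\xi_1<0$ in both cases. Since steps are small, $u'<1.1\rho^*$ throughout $\mathcal T_+$. Similarly, if $s\ge s_1-\varepsilon/6$, then $\dot s<0$ by (a) and (12), and so $s'<s_1$ throughout. Thus $\mathcal T_+$ is a trap.

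**The lower trap.** On $\mathcal T_-$ we have $t<t^*$, $u=o(u^*)$ and $d\le\lambda\le3d$. Also $|d'-d|\le CB\rho\lambda=o(d)$, so $d'>u^*$ except possibly when $d=\{1+o(1)\}u^*$. In that event $0<t'<2$, $h_1=o(\lambda)$ and $h_2\le-c\lambda$. Then (a) or (d) gives $\dot t<0$, and hence $d'>d\ge u^*$.

It remains to check that $s'>s_2$. This is clear if $s'=2$, and it follows from (12) in case (c). In case (a),
$$\dot s/\chi=2(d-u^*)+u_2^*-de^{-Bt}+o(\lambda).$$
If $d\le4u^*$, then $e^{-Bt}=o(1)$ and the right side is at least $u_2^*-o(\lambda)>0$. If $d>4u^*$, it is at least $d/2-o(\lambda)>0$. Thus $\mathcal T_-$ is a trap.

We now divide the band $s_1\le s\le s_2$ into three zones by comparing $d$ with $\pm10(u+u^*)$. In this band $s'<2$. In the two outer zones, $|u_j-u_j^*|\le|d|/10$ and $\lambda\le1.1|d|$.

**The zone $d\ge10(u+u^*)$.** Here $t<t^*$. In case (a), formula (5) gives $\dot s\ge\{0.7-o(1)\}\chi d$. Together with (12), this shows that $\dot s\ge cu^*$ at every step.

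The inequality defining the zone is preserved. If $\rho\ge3\rho^*$, then $d'\ge\rho^*$, which suffices. Otherwise we are in case (a) with $e^{-Bt}=o(1)$. Then $\dot t<0$ and $\xi_1<0$, so $d$ increases and $u$ decreases. The orbit therefore reaches $s\ge s_2$ in finitely many steps, and it is then in $\mathcal T_-$.

**The zone $d\le-10(u+u^*)$.** Here $t>t^*$. In case (a), formula (5) gives
$$\dot t\ge\{0.8-o(1)\}\chi|d|,\qquad\{1.7-o(1)\}\chi|d|\le-\dot s\le\{2.3+o(1)\}\chi|d|.$$
Thus $\dot t\ge cu^*$ and $0<-\dot s\le3\dot t$.

The defining inequality is again preserved. If $\rho\le\rho^*/2$, then $d'\le-\rho^*/2$, which suffices. Otherwise we are in case (a). Then $d$ decreases by at least $cB\rho^*\dot t$, while $u$ increases by at most $Cu\dot t$.

Consider an orbit starting in this zone with $s\ge s_1+\varepsilon/6$. It reaches $t=2$ in finitely many steps, during which $s$ changes by $O(1/B)$. It then stays at $t=2$, since case (a) would force $\dot t>0$. By (12), $s$ decreases until the orbit enters $\mathcal T_+$.

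**The middle zone.** Here $|d|<10(u+u^*)$, so $|t-t^*|=o(1/B)$ and we are in case (a). By (5),
$$\xi_2=-\chi(u_2-u_2^*)+o(u+u^*).$$
Thus $\varphi_2$ moves towards $\varphi_2^*$ whenever $|\varphi_2-\varphi_2^*|\ge1$. While an orbit stays in this zone, $s$ therefore remains within $O(1/B)$ of the interval between its initial value and $s^*$.

Let $\mathcal A_1=\{s_1+\varepsilon/3<s<s_2-\varepsilon/3\}$. By the preceding paragraphs, an orbit starting in $\mathcal A_1$ either enters $\mathcal T_+\cup\mathcal T_-$ or stays in the middle zone forever.

The middle zone lies in the convex set $\{s_1\le s\le s_2,\ |t-t^*|\le1/B\}$. On this set case (a) holds and $\rho\ge\rho^*/e$. By (11), the Jacobian in the coordinates $(\varphi_2,t)$ is
$$\operatorname{diag}(1,\ 1+\chi B\rho)+o(\rho^*).$$
Suppose that two points of this set have coordinate differences satisfying $|\Delta\varphi_2|\le|\Delta t|$. Integrating the Jacobian along the segment between them gives
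$$|\Delta t'|\ge(1+\rho^*)|\Delta t|\ge|\Delta\varphi_2'|.$$
This inequality can be iterated as long as both orbits stay in the middle zone, and $|\Delta t|$ is bounded. So each line $\varphi_2=\text{constant}$ contains at most one point whose orbit stays there forever.

By Fubini's theorem, almost every orbit starting in $\mathcal A_1$ enters the trap $\mathcal T=\mathcal T_+\cup\mathcal T_-$. The sets $\mathcal T_+$ and $\mathcal T_-$ lie in the two sets named in (i), which proves (i). Finally, $\mathcal A$ is disjoint from $\mathcal T$ and $\Psi(\mathcal A)\subseteq\mathcal A_1$. Lemma 1(ii) proves (ii). ∎

### S.4 Proofs of the propositions

*Proof of Proposition 1.* Differentiating $E_\theta\nabla\ell_\theta=0$ gives $H=-E\nabla^2\ell_{\theta^*}$. This is a sum of expected conditional covariances of $(D_s,D_t)$, and it is positive definite by the observation following (2).

Near $\theta^*$, the map $\Psi$ solves $\sum_x\nu_\theta(x)\nabla\ell_{\Psi(\theta)}(x)=0$. The gradient of $\log P_\theta(x\mid y)$ at $\theta^*$ is $\tilde S=S-E(S\mid y)$, and $E(U\tilde S^\top)=H-K$. Implicit differentiation gives (4). If $\det K<0$, then $H^{-1}K$ has a negative eigenvalue.

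For a general kernel, write the current law of $x$ given $y$ as $(1+f)P_{\theta^*}(\cdot\mid y)$, with $E(f\mid y)=0$. To first order, the fitted parameter is $\theta^*+\zeta$ with $\zeta=H^{-1}E(Uf)$. Let $\mathcal P$ be the $L^2$-adjoint of the kernel at $\theta^*$. Differentiating the invariance of $P_\theta(\cdot\mid y)$ shows that the linearized recursion is
$$f\mapsto\mathcal Pf+(I-\mathcal P)\tilde S^\top\zeta.$$
For $z>1$, put $\mathcal P_z=(z-\mathcal P)^{-1}(I-\mathcal P)$. If $\zeta\ne0$ is a null vector of
$$H-E(U\,\mathcal P_z\tilde S^\top),$$
then $f=\mathcal P_z\tilde S^\top\zeta$ is an eigenvector with eigenvalue $z$.

As $z\to\infty$, the displayed matrix tends to $H$. By irreducibility, the functions fixed by $\mathcal P$ depend on $y$ alone, and $\tilde S$ is orthogonal to them. The mean ergodic theorem therefore gives $\mathcal P_z\tilde S\to\tilde S$ as $z\downarrow1$, and the matrix tends to $K$. If $\det K<0$, its determinant vanishes at some $z>1$. ∎

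*Proof of Proposition 2.* Choose a bounded function $b$ with mean $0$ under $f_0$ and mean $1$ under $f_1$. Then $E_\theta\prod_{v\in A}b(y_v)=P_\theta(A\subseteq x)$ for every $A\subseteq V$. So the law of $y$ determines $P_\theta$, hence $(u_1,u_2)$, and hence $\theta$.

The log likelihood ratio of $\theta$ to $\theta^*$ is bounded and Lipschitz in $\theta$, uniformly in $y$. Its sample average converges uniformly, almost surely, to a continuous function whose unique maximum is at $\theta^*$. Comparing integrals as in Lemma 1(i) completes the proof. ∎

*Proof of Proposition 3.* **Weak signals.** Fix $B$ and $\theta^*$, and put $\zeta_v=L(y_v)-1$. Under $E_\emptyset$ these variables are independent and centered, with variance $\chi$. As $\delta\to1$, their $L^3$ norms are $O(\chi^{1/2})$.

Let $\overline W=\sum_xP_{\theta^*}(x)L_x$, which is at least $P_{\theta^*}(\emptyset)$. Then
$$K=E_\emptyset\Big[\overline W^{-1}\Big\{\sum_xP_{\theta^*}(x)U(x)L_x\Big\}\Big\{\sum_xP_{\theta^*}(x)S(x)L_x\Big\}^\top\Big].$$
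The two sums and $\overline W-1$ are multilinear polynomials in the $\zeta_v$ with no constant term. By Hölder's inequality, replacing $\overline W^{-1}$ by one changes $K$ by $O(\chi^{3/2})$. Hence
$$K=\chi\sum_vA_v(\nabla m_v)^\top+o(\chi),\qquad A_v=E(U1\{v\in x\}),\quad m_v(\theta)=P_\theta(v\in x).$$

When $T=3$, these vectors depend only on whether $v$ lies in an end period (index 1) or in the middle period (index 2). It therefore suffices to find $\theta^*$ with
$$\det(A_1,A_2)>0>\det(\nabla m_1,\nabla m_2).\tag{13}$$
Write $\sigma_v=2\cdot1\{v\in x\}-1$, and let $q_v$ be the conditional probability of $v\in x$ given the other sites. The score of any other site has conditional mean zero and contributes nothing to $A_v$. Thus
$$A_v=E\Big[q_v(1-q_v)\Big(\sum_{\text{spatial}}\sigma_{v'},\ \sum_{\text{temporal}}\sigma_{v'}\Big)^\top\Big],$$
where the sums are over the neighbors $v'$ of $v$.

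**Many loci.** Let $\theta=2(J_s,J_t)/B$. If $\alpha=J_t=0$, the periods are independent Curie–Weiss models. Their mean spins converge in law to independent uniform elements of $\{\pm\mu\}$ (Ellis, 1985, Chapter IV). By exchangeability, $B^{-1}\sum_b\sigma_{(b,k)}\sigma_{(b,k+1)}$ differs from the product of the two mean spins by $o_P(1)$.

The parameters $\alpha$ and $J_t$ tilt this law by a factor that is bounded above and below. The mean spins therefore converge in law to $\mu z$, where $z\in\{\pm1\}^3$ has weight
$$\exp\{-\alpha\mu(z_1+z_2+z_3)+J_t\mu^2(z_1z_2+z_2z_3)\}.$$
Put $\bar z_k=Ez_k$. Then $m_k\to(1+\mu\bar z_k)/2$. Also $q_v(1-q_v)\to(1-\mu^2)/4$ in probability, so $B^{-1}\det(A_1,A_2)$ tends to a positive multiple of $2\bar z_1^2-\bar z_2^2$. These limits hold along convergent sequences of parameters, and hence locally uniformly in $(J_s,J_t)$.

Let $\omega=\tanh(J_t\mu^2)$. As $\alpha\to0$,
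$$(\bar z_1,\bar z_2)=-\alpha\mu\,(1+\omega+\omega^2,\ 1+2\omega)+O(\alpha^3),$$
and this expansion may be differentiated in $(J_s,J_t)$. Since $\sqrt2(1+\omega+\omega^2)>1+2\omega$, the first inequality in (13) holds near $(J_s,J_t)$ for small $\alpha$ and large $B$.

The map $(J_s,J_t)\mapsto(\mu,\omega)$ has positive Jacobian. The map $(\mu,\omega)\mapsto\mu^2(1+\omega+\omega^2,\,1+2\omega)$ has Jacobian $2\mu^3(1-2\omega-2\omega^2)$, which is negative for $\omega>(\sqrt3-1)/2$. For small $\alpha$, the limit of $(m_1,m_2)$ is thus an orientation-reversing diffeomorphism on a small disc around $(J_s,J_t)$.

By uniform convergence, $(m_1,m_2)$ has degree $-1$ on this disc for large $B$, relative to any value near the limiting image of the center. At some preimage of a regular value its Jacobian is therefore negative. That point satisfies (13). ∎
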